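# The Cost of Removing Dimensional Coupling in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most optimizers in deep learning update each coordinate, or each layer, from its own partial derivatives and at most a few shared scalars. We study what this restriction costs. We count the exact subgradient queries needed to minimize a Lipschitz convex function on $\mathbb R^d$ to accuracy $\epsilon\le d^{-16}$. Unrestricted methods need $\Theta(d\log(1/\epsilon))$ queries.

Suppose that the coordinates are split into blocks of size at most $2d/3$, that each block sees only its own part of every subgradient, and that $b$ bits are broadcast per query. We prove that every deterministic method needs
$$\Omega\!\left(\frac{d^2\log(1/\epsilon)}{b+\log d}\right)$$
queries, even with unlimited memory and computation. Randomized methods obey the same bound when $\epsilon\le e^{-d}$, and otherwise obey it with $d^{5/4}$ in place of $d^2$. The deterministic bound is tight up to powers of $\log(d/\epsilon)$ for $1\le b\le d$, and for two blocks with $b=0$.

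We also show that the cost is never more than polynomial. A deterministic element-wise method with no communication at all reaches accuracy $\epsilon$ in $O(d^{17}\log^3(d/\epsilon))$ queries, provided the oracle repeats its answer at a repeated point.

## 1 Introduction

The optimizers that train large models pass very little information between parameters. In gradient descent with momentum, AdaGrad (Duchi et al., 2011), Adam (Kingma & Ba, 2015) and SignSGD (Bernstein et al., 2018), a coordinate moves according to the history of its own partial derivative. Shampoo (Gupta et al., 2018) and LAMB (You et al., 2020) pool information within a layer but not across layers. Clipping and line search add a few global scalars.

The same design choice has reached finite-time optimization. The fixed-time flow FxTS-GF (Budhraja et al., 2022) rescales the gradient $g$ by powers of its norm. The paper *Scalable Element-wise Finite-Time Optimization for Deep Neural Networks*, cited below as [EFT], calls this dependence *dimensional coupling*. It removes the coupling by using the flow
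$$\dot w=-c_1\,\mathrm{sign}(g)\odot|g|^{p_2}-c_2\,\mathrm{sign}(g)\odot|g|^{2-p_1}.\tag{1}$$
On smooth Polyak–Łojasiewicz losses, this flow reaches a minimizer in finite time. For its discretization, [EFT] obtains only a sublinear rate.

Discrete algorithms can converge very fast. Cutting-plane methods minimize every Lipschitz convex function in $O(d\log(1/\epsilon))$ queries, regardless of conditioning, but they couple all coordinates at every step. This raises a question about the element-wise principle itself: *How fast can any method converge once dimensional coupling is removed, and how much coupling restores the optimal rate?*

We address this question for Lipschitz convex losses with an exact, fixed subgradient oracle. Our contributions are as follows.

1. **A quadratic lower bound.** At accuracy $\epsilon\le d^{-16}$, deterministic methods with uncoupled blocks of size at most $2d/3$ are slower than cutting-plane methods by a factor $\Omega(d/\log d)$. The same holds for randomized methods when $\epsilon\le e^{-d}$. The update inside a block is arbitrary.

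2. **A tight trade-off between queries and coupling.** For the same accuracies and blocks, deterministic methods that share $b$ bits per query, $1\le b\le d$, have complexity $d^2/b$ up to powers of $\log(d/\epsilon)$. For two blocks that share nothing, the complexity is $d^2$ up to such factors.

3. **A polynomial element-wise method.** With one coordinate per block and no communication, $\mathrm{poly}(d,\log(1/\epsilon))$ queries suffice. No smoothness, growth condition or genericity is required.

## 2 Related Work

**Oracle Complexity under Resource Constraints:** The complexity $\Theta(d\log(1/\epsilon))$ of unrestricted methods at high accuracy is classical (Nemirovski & Yudin, 1983). Marsden et al. (2022), Blanchard et al. (2023) and Chen & Peng (2023) proved superlinear lower bounds for methods with limited memory. These are the closest works to ours. From Marsden et al. we borrow the idea of hiding the function of Nemirovski (1994) behind a steep random barrier. Blanchard et al. choose the hidden vectors adaptively, as we do against deterministic methods. Memory bounds do not apply to our model, in which a block may store its whole history. Our barrier instead requires one group of coordinates to reproduce the action of a matrix that appears only in the other group's derivatives.

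Basu et al. (2025) proved quadratic bounds for constrained problems whose oracle returns single bits, and Acharya et al. (2021) studied compressed stochastic gradients. In our model, every query returns $d$ exact real numbers.

**Distributed Optimization:** Tsitsiklis & Luo (1987) and Vempala et al. (2020) studied communication between parties that each hold part of the objective. Chen et al. (2017) bounded communication rounds for a restricted class of algorithms when features are partitioned. Our blocks know nothing about the objective in advance. They also query one oracle jointly, so the oracle itself can carry information between them.

**Uncoupled Dynamics:** An element-wise method resembles an uncoupled learning rule (Hart & Mas-Colell, 2003) with one player per coordinate. Signalling through actions is a known device in games and multi-player bandits. It is usually supported by genericity (Babichenko, 2012), interdependence (Marden et al., 2014) or collisions (Boursier & Perchet, 2019). Our upper bounds use this device without such assumptions. A coordinate may influence another in one direction only, or at only a few points.

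## 3 Problem Formulation and Theoretical Framework

Consider
$$\min_{w\in\mathbb R^d}\mathcal L(w),\tag{2}$$
with optimal value $\mathcal L^*$. Throughout, $d\ge2$, $0<\epsilon\le1/2$ and $\ell=\log(d/\epsilon)$. From now on, $|\cdot|$ denotes the Euclidean norm.

**Assumption 1.** *The loss $\mathcal L$ is convex and $1$-Lipschitz, and it has a minimizer $w^*$ with $|w^*|\le1$. The oracle is a fixed map $g$ with $g(w)\in\partial\mathcal L(w)$.*

**Definition 1** (Limited coupling). *Let $\mathcal P$ partition $\{1,\dots,d\}$ into blocks, and let $b\ge0$ be an integer. A $(\mathcal P,b)$-method makes queries $w_1,\dots,w_T$ and outputs $w_{T+1}$, subject to two rules.*

- *After each query, a coordinator broadcasts $b$ bits. The coordinator sees all past queries, loss values and subgradients.*
- *For each block $B$, the vector $(w_t)_B$ is a function of $g_B(w_1),\dots,g_B(w_{t-1})$ and the earlier broadcasts.*

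*These functions are arbitrary measurable maps and may depend on $B,t,d,\epsilon$. In a randomized method, everyone also receives a common random seed. A method is element-wise if all blocks are singletons and $b=0$.*

**Definition 2** (Query complexity). *$T_{\rm det}(\mathcal P,b,\epsilon)$ is the least $T$ for which some deterministic $(\mathcal P,b)$-method achieves $\mathcal L(w_{T+1})-\mathcal L^*\le\epsilon$ on every instance of Assumption 1. $T_{\rm rand}$ is defined likewise for randomized methods with success probability at least $1/2$ on every instance.*

Our algorithms use the accuracy certificates of Nemirovski et al. (2010), with one change: the weights are fixed before the run. Blocks can then combine certificates without exchanging them.

**Lemma 1** (Certificates with fixed weights). *Let $0<\eta\le1/2$ and $N=\lceil C_0d\log(d/\eta)\rceil$, where $C_0$ is a large absolute constant. Let $\lambda_s\propto(1-\frac1{d+2})^s$, $s=1,\dots,N$, be probability weights. Let $K$ be a cube of half-side $h$ and dimension at most $d$.*

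*There is a deterministic procedure $\mathrm{CUT}(K,\eta)$ that proposes $N$ points of $K$ and receives an arbitrary vector of norm at most $1$ after each. It then lists $N$ of the resulting point–vector pairs $(c^s,u^s)$, possibly with repetitions, such that*
$$\sum_{s=1}^N\lambda_s\langle u^s,c^s-w\rangle\le\eta h\qquad\text{for all }w\in K.\tag{3}$$

*Proof.* See Appendix A. $\square$

## 4 Methodology

### 4.1 A Loss That Requires Coupling

Divide the blocks into two sides. One side controls $x\in\mathbb R^n$ and the other controls $y,z\in\mathbb R^n$. For a matrix $A$, a convex function $\phi$, a norm $\|\cdot\|$ and a small $\delta>0$, set
$$\mathcal L=\tfrac12\max\{\delta\phi(x),\,R-\delta\},\qquad R=\max\{\|y-x\|_\infty,\ \|z-Ax\|_\infty,\ \|x\|-1\}.\tag{4}$$
A query reveals something about $\phi$ only when $R=O(\delta)$, which requires $z\approx Ay$.

The first side sees rows of $A$ in its subgradients. The second side sees only zero or a signed coordinate vector, so it receives $O(b+\log d)$ bits per query. We choose $\phi$ so that minimizing it requires informative queries in $k$ independent directions. The second side must then reproduce $A$ in those directions, which takes about $kn\log(1/\delta)$ bits.

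### 4.2 Main Lower Bound

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\epsilon\le d^{-16}$ and $b\ge0$, and suppose every block of $\mathcal P$ has at most $2d/3$ coordinates. Then:*

*(i) Deterministic methods:*
$$T_{\rm det}(\mathcal P,b,\epsilon)\ge\frac{c\,d^2\ell}{b+\log d}.$$

*(ii) Randomized methods:*
$$T_{\rm rand}(\mathcal P,b,\epsilon)\ge\frac{c\,d\,\ell}{b+\log d}\,\max\bigl\{d^{1/4},\ \min\{d,\ell\}\bigr\}.$$

*Proof.* See Appendix B. $\square$

**Remark 1.** All parameters of the problem class are known to the method, so this cost is unrelated to tuning. It appears as soon as one balanced pair of blocks is decoupled.

### 4.3 Matching Upper Bounds

**Theorem 2.** *(i) For every $\mathcal P$ and every $b\ge1$,*
$$T_{\rm det}(\mathcal P,b,\epsilon)=O(d\ell+d^2\ell^2/b).$$
*(ii) If $\mathcal P$ has two blocks, then*
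$$T_{\rm det}(\mathcal P,0,\epsilon)=O\bigl(d^2\ell^2\log(d\ell)\bigr).$$

*Proof.* See Appendix C. $\square$

Part (i) is the usual cutting-plane method with rounded subgradients. Under the hypotheses of Theorem 1, it shows that $T_{\rm det}$ equals $d^2/b$ up to powers of $\ell$ for all $1\le b\le d$.

For part (ii), write $w=(x,y)$ and $g=(g_1,g_2)$. If $g_1(x,y)\ne g_1(x,0)$, block 2 can send a bit by playing $y$ or $0$ while block 1 plays $x$. If no such point is found, block 1 has a certificate that remains valid at all the tested values of $y$. Algorithm 1 exploits this alternative.

---

**Algorithm 1** Two blocks without communication

Each call to CUT in steps 1 and 3 uses $\eta=\epsilon/2$ and the cube $[-1,1]^B$ of the calling block $B$.

1. Block 1 runs CUT on $x\mapsto g_1(x,0)$ and lists points $x^s$. Block 2 then runs CUT on $y\mapsto g_2(0,y)$ and lists points $y^t$.
2. Query every pair $(x^s,y^t)$.
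3. Block 2 runs CUT on $y\mapsto\sum_s\lambda_sg_2(x^s,y)$ while block 1 cycles through the $x^s$. This gives points $\tilde y^t$. Reverse the roles to obtain points $\tilde x^s$.
4. For each point $(x,y)$ queried in steps 2–3, query $(x,0)$ and $(0,y)$. Block 1 *hears* at this point if $g_1(x,y)\ne g_1(x,0)$. Block 2 hears if $g_2(x,y)\ne g_2(0,y)$.
5. Each block sends the index of the first point at which it hears, or $0$ if there is none. It sends each bit through every point of steps 2–3.
6. If both blocks hear, they run the method of Theorem 2(i) through the two announced points. Otherwise, a block that does not hear outputs the $\lambda$-average of its points from step 1. A block that hears outputs the $\lambda$-average of its points from step 3.

---

### 4.4 Element-wise Optimization without Communication

**Theorem 3.** *Under Assumption 1, a deterministic element-wise method reaches accuracy $\epsilon$ in $O(d^{17}\ell^3)$ queries.*

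*Proof.* See Appendix D. $\square$

With many blocks, influence may run one way along long chains. Repeating step 3 of Algorithm 1 along a chain would take exponentially many queries. We avoid this by placing each certificate in a cube so small that it hardly affects the coordinates further down the chain.

Set
$$F(w)=\frac{\mathcal L(w)+\sum_i(|w_i|-1)_+}{1+\sqrt d},\qquad\theta=\frac{\epsilon}{72d^{3/2}},\qquad h_r=\theta^{(3d+2)(d+1-r)}.\tag{5}$$
The function $F$ is convex and $1$-Lipschitz. Let $G$ be its subgradient obtained from $g$ and a fixed subgradient of the separable penalty. Coordinate $i$ can compute $G_i$ by itself.

The next lemma is a deterministic counterpart of the fact that a convex function is nearly affine on most small boxes (Lee et al., 2018).

**Lemma 2** (Stable points). *Let $w\in\mathbb R^d$, $\rho>0$ and $\Gamma\subseteq\{1,\dots,d\}$. With $O(d\ell)$ queries and no communication, the coordinates in $\Gamma$ can move to a point $w'$ with $|w'-w|\le\rho$ and the following property. For each $i\in\Gamma$, the function $G_i$ varies by at most $5\theta$ on the $d$-dimensional ball of radius $\rho\theta^{3d}$ around $w'$.*

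A *link owned by $j$* is a recorded pair of queried points that agree outside coordinate $j$. Draw an edge $j\to i$ if $g_i$ differs at the two points of such a link.

Let $\mathrm{Anc}(i)$ consist of $i$ and all coordinates with a directed path to $i$. The *level* of $i$ is the size of $\mathrm{Anc}(i)$. A *group* is a strongly connected component. Members of a group have the same level, and their other ancestors have smaller levels.

---

**Algorithm 2** Element-wise convex minimization

Start with no links. Repeat the following *epoch* $d^2$ times, and output $\bar w$ from the last epoch.

1. Using the existing links, each coordinate learns its level and its group.
2. For $r=1,\dots,d$ and $j=1,\dots,d$, run stage $(r,j)$. The active group $\Gamma$, if one exists, has level $r$ and least element $j$. An inactive coordinate $i$ holds the value $\bar w_i$ if its level is below $r$, and $0$ otherwise. Put $\rho=\theta h_r$.
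   - Run $\mathrm{CUT}([-1,1]^\Gamma,\rho)$. Let $\bar w_\Gamma$ be the weighted average of the listed points.
   - Run $\mathrm{CUT}(\bar w_\Gamma+[-h_r,h_r]^\Gamma,\theta)$. Let $w^s_\Gamma$ be the stable point associated with the $s$-th listed point.

   In both calls, a proposal is answered as follows. The group moves to a stable point within $\rho$ of it. Each member rounds its entry of $G$ toward zero, with error at most $\rho/d$, and shares the result through the links.
3. For each stage $(r,j)$ and each $s$, let $p^{r,j,s}$ equal $w^s$ on the active group and on levels below $r$, and $0$ elsewhere. Move from $p^{r,j,s}$ to $w^s$ by switching coordinates $1,\dots,d$ in order. Query every point on this path and record its $d$ steps as links.

Every step has a length fixed in advance. Unneeded queries are idle, and all coordinates take part in every transmission.

---

### 4.5 Existing Optimizers as Special Cases

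The discrete algorithms EFT, EFToM and PEFToM of [EFT] are element-wise. So are SignSGD, Signum, AdaGrad and Adam, with any preset schedule and any element-wise averaging of iterates. Shampoo and LAMB have $b=0$ with layers as blocks. Under its hypotheses, Theorem 1 applies to all of these methods and to any replacement of their update rules.

A method that shares $m\ge1$ scalars per query, each rounded to $O(\ell)$ bits, has $b=O(m\ell)$. Under the same hypotheses, a deterministic method of this kind needs $\Omega(d^2/m)$ queries. In particular, a rounded global norm, as in a discretization of FxTS-GF, leaves the complexity at least quadratic.

## 5 Discussion

*Smoothness:* The hard losses are nonsmooth, whereas [EFT] assumes smoothness. Our counting argument uses the fact that one side sees finitely many subgradient values. We make no claim about smooth losses with a bounded condition number.

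*Remaining gaps:* For singleton blocks with $b=0$, we place the exponent of $d$ between $2$ and $17$ but do not determine it. For randomized methods at inverse-polynomial accuracy, our lower bound has exponent $5/4$.

*Practicality:* Algorithms 1 and 2 establish query bounds. They use exact, repeatable oracle answers and unrestricted local computation, and we do not propose them for training.

## 6 Conclusion

For deterministic minimization of Lipschitz convex functions at high accuracy, a single balanced split of the coordinates raises the query complexity from nearly linear to nearly quadratic in the dimension. Restoring the optimal rate requires about $d$ shared bits per query, up to logarithmic factors. Removing all coupling still leaves the complexity polynomial in $d$ and $\log(1/\epsilon)$.

## A Proof of Lemma 1

By translation and scaling, take $K=[-1,1]^m$. At step $t$, propose the centroid $c_t$ of the current body. On receiving $u_t$, intersect the body with $\{w:\langle u_t,w-c_t\rangle\le0\}$. If $u_t\ne0$, this retains a fraction between $1/e$ and $1-1/e$ of the volume (Grünbaum, 1960).

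We claim that some probability vector $p$ satisfies
$$\max_{w\in K}\sum_tp_t\langle u_t,c_t-w\rangle\le\eta/2.$$
Otherwise, the minimax theorem gives $w\in K$ with $\langle u_t,c_t-w\rangle>\eta/2$ for every $t$. Then every $u_t$ is nonzero, and the set $w+\frac{\eta}{4\sqrt d}(K-w)$ survives all cuts. Hence $(\eta/(4\sqrt d))^m\le(1-1/e)^N$, which is false for large $C_0$.

By Carathéodory's theorem, applied to the vectors $(u_t,\langle u_t,c_t\rangle)\in\mathbb R^{m+1}$, we may assume that $p$ has at most $d+2$ nonzero entries.

Put $q=1/(d+2)$. For $s=1,\dots,N$, subtract $q(1-q)^{s-1}$ from the largest remaining entry of $p$, and list the corresponding pair as $(c^s,u^s)$. No entry becomes negative, since the total mass before step $s$ is $(1-q)^{s-1}$.

The distribution induced by the normalized weights $\lambda_s$ is therefore within $2(1-q)^N$ of $p$ in the $1$-norm. Since $|\langle u_t,c_t-w\rangle|\le2\sqrt d$, the weighted sum changes by at most $4\sqrt d(1-q)^N\le\eta/2$. This proves (3). $\square$

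## B Proof of Theorem 1

Throughout, $d$ is sufficiently large, and we count the output as query $T+1$.

### B.1 The Instances

Some union $I$ of blocks has between $d/3$ and $2d/3$ coordinates. Indeed, take a block of size at least $d/3$ if one exists, and otherwise add blocks until the size first reaches $d/3$. Set
$$n=\lfloor d/6\rfloor,\qquad\delta=\sqrt\epsilon\le d^{-8},\qquad\sigma=n^{-2}.$$
Place $y,z$ inside $I$ and $x$ outside $I$. The loss (4) ignores all other coordinates.

The entries of $A$ are independent and uniform on $[-1/n,1/n]$. The norm $\|\cdot\|$ will be Euclidean or the maximum norm. The function $\phi$ will be a $1$-Lipschitz maximum of finitely many affine functions, with $\phi(x)\le1+\|x\|$. Thus $\mathcal L$ is convex and $1$-Lipschitz.

The function $2\mathcal L$ is the maximum of the affine pieces of $\delta\phi$ and the functions
$$\pm(y_i-x_i)-\delta,\qquad\pm(z_i-(Ax)_i)-\delta,\qquad\|x\|-1-\delta.$$
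The oracle returns half of a fixed subgradient of the first maximal function in this list. Consequently, $g_I$ takes at most $4n+1$ values, and this set of values is independent of $A$ and $\phi$.

Call a point *open* if $R\le4\delta$, and *closed* otherwise. At a closed point,
$$\delta\phi(x)\le\delta(2+R)<R-\delta.$$
The value and subgradient there do not depend on $\phi$, and $\mathcal L>3\delta/2$.

At an open point, $\|x\|\le2$ and all entries of $x,y,z$ lie in $[-2,2]$. Moreover,
$$\|Ay-z\|_\infty\le8\delta.\tag{6}$$

Since $\mathcal L(0)\le\delta/2$, there is a minimizer of norm at most $2\sqrt d$. Rescaling the argument and the loss turns a method for Assumption 1 into a $(\mathcal P,b)$-method for these instances, with error at most $2\sqrt d\,\epsilon\le\frac12\delta^{3/2}$. It therefore suffices to rule out
$$\mathcal L(w_{T+1})-\mathcal L^*\le\tfrac12\delta^{3/2}.\tag{7}$$

### B.2 Open Queries Span Few Directions

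Call an open query a *pivot* if its $y$-part is at distance more than $\sigma$ from the span of the $y$-parts of earlier pivots. Since $4\delta\sqrt n\le\sigma$, every open query satisfies
$$\operatorname{dist}(x,V)\le2\sigma,\tag{8}$$
where $V$ is the span of the $y$-parts of the pivots up to and including that query.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le k\le n$ and $T\le c_0kd\ell/(b+\log d)$. Fix the method and its seed. With probability at least $0.99$ over $A$, every run has fewer than $k$ pivots. This holds simultaneously for all $\phi$, even if $\phi$ changes between queries.*

*Proof.* A *view* is a sequence of $T$ values of $g_I$ together with $T$ broadcasts. There are at most $((4n+1)2^b)^T$ views. A view determines the $(y,z)$-parts of all queries, without reference to $A$ or $\phi$.

Fix a view and $k$ of its queries $(y_j,z_j)$. Suppose each $y_j$ is at distance more than $\sigma$ from the span of its predecessors. Their Gram determinant then exceeds $\sigma^{2k}$. By the Cauchy–Binet formula, the matrix $[y_1,\dots,y_k]$ has a $k\times k$ minor of absolute value at least $(\sigma/\sqrt n)^k$.

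Consider one row of $A$, and condition on its entries outside the $k$ positions of this minor. The inequalities (6) confine the remaining entries to a set of volume at most $(16\delta\sqrt n/\sigma)^k$. Their density is $(n/2)^k$. The probability that this row satisfies all $k$ inequalities is thus at most
$$(8\delta n^{3/2}/\sigma)^k\le\delta^{k/2}.$$

The rows are independent. A union bound over views and sets of queries bounds the probability that some run has $k$ pivots by
$$2^{T+1}\bigl((4n+1)2^b\bigr)^T\delta^{kn/2}.$$
Since $\log(1/\delta)\ge\ell/3$, this is at most $0.01$ for small $c_0$. $\square$

Call $A$ *good* if the conclusion of Lemma 3 holds. In the next two subsections, $T$ satisfies the hypothesis of that lemma for the stated $k$.

### B.3 The Deterministic Bound and the Factor $d^{1/4}$

Use the Euclidean norm in (4). For orthonormal vectors $v_1,\dots,v_k$, set
$$\phi_j(x)=\max_{i\le j}\{\langle v_i,x\rangle-i\gamma\},\qquad\phi=\phi_k,\qquad\gamma=\frac1{8k^{3/2}}.$$
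Taking $x=y=-k^{-1/2}\sum_iv_i$ and $z=Ax$ shows that
$$\mathcal L^*\le-\frac\delta{2\sqrt k}.\tag{9}$$

Define the *truncated run* as follows. Answer each query using $\phi_j$, where $j$ is one plus the number of pivots up to and including that query, capped at $k$.

Let $V_j$ be the span of the $y$-parts of its first $j-1$ pivots, or of all its pivots if there are fewer. Given $A$ and the seed, $V_j$ depends only on $v_1,\dots,v_{j-1}$. Write $P_j$ for the orthogonal projection onto $V_j$.

Suppose that $A$ is good and that
$$|P_jv_j|\le\gamma/10\qquad(j=1,\dots,k).\tag{10}$$
Consider an open query answered with $\phi_j$. The spaces $V_i$ increase with $i$, so (8) and (10) give, for every $i\ge j$,
$$|\langle v_i,x\rangle|\le\gamma/5+2\sigma<\gamma/2.$$
Piece $j$ therefore strictly exceeds all later pieces, and the answer is the same as for $\phi$. Answers at closed queries also agree. Hence the truncated run is the actual run on $\phi$.

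The same estimate gives $\phi(x)>-(k+\frac12)\gamma\ge-1/(4\sqrt k)$ at every open query. Closed queries have positive loss. By (9), the output has error at least $3\delta/(8\sqrt k)$, so (7) fails. It remains to arrange (10).

**Deterministic methods.** Take $k=\lfloor n/2\rfloor$ and fix a good $A$. Choose each $v_j$ orthogonal to $V_j$ and to $v_1,\dots,v_{j-1}$. This is possible because $2(j-1)<n$. Then (10) holds, which proves part (i).

**Randomized methods.** Choose a uniformly random orthonormal frame, independently of $A$ and the seed. Given the earlier vectors, $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Its conditional second moment satisfies $\mathbb E|P_jv_j|^2\le2k/n$.

A $1$-Lipschitz function on the unit sphere of $\mathbb R^m$ exceeds its mean by $t$ with probability at most $2e^{-c'mt^2}$, where $c'>0$ is absolute (Vershynin, 2018, Theorem 5.1.4). Thus, for an absolute $C$, all the bounds $|P_jv_j|\le C\sqrt{k/n}$ hold with probability at least $0.99$. They imply (10) when $k=\lfloor c''n^{1/4}\rfloor$ and $c''$ is small.

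Averaged over instances, the success probability is at most $0.02$. This proves part (ii) with the factor $d^{1/4}$.

### B.4 The Factor $\min\{d,\ell\}$

Use the maximum norm in (4). Let $\kappa=1/400$, and let $k$ be the largest integer for which $m=8k$ satisfies $m\le n$ and $\kappa^m\ge\sqrt\delta$. Then $k=\Theta(\min\{d,\ell\})$. For independent uniform signs $a_1,\dots,a_m$, set
$$\phi(x)=\max_{i\le m}\kappa^i|x_i-a_i|.$$
Here $\mathcal L^*=0$. Fix the seed and a good $A$.

Call a query *$j$-deep* if it is open and $\kappa^i|x_i-a_i|\le3\kappa^j$ for all $i<j$. At an open point, $|x_i-a_i|\le3$ for every $i\le m$. So if a query is not $j$-deep, its answer does not depend on $a_j,\dots,a_m$.

It follows that the existence of a $j$-deep query, and the $x$-part $x^{(j)}$ of the first one, are determined by $a_1,\dots,a_{j-1}$.

Let $\chi_j=1$ if there is no $j$-deep query or if $a_jx^{(j)}_j\le0$, and let $\chi_j=0$ otherwise. Then $\Pr(\chi_j=1\mid a_1,\dots,a_{j-1})\ge1/2$. By the Azuma–Hoeffding inequality, $\sum_j\chi_j\ge2k$ with probability at least $1-e^{-k}$.

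Suppose that this event and (7) both hold. The output is then open and satisfies $\phi\le\kappa^m$, so it is $j$-deep for every $j$. In particular, every $x^{(j)}$ exists. Choose a set $J$ of $2k$ indices with $\chi_j=1$, and define
$$U_{ij}=x^{(j)}_i-a_i\qquad(i,j\in J).$$
We bound $\det U$ in two ways.

**Lower bound.** We have $|U_{jj}|\ge1$, $|U_{ij}|\le3\kappa^{j-i}$ for $i<j$, and $|U_{ij}|\le3$ for all $i,j$. Multiplying each entry $(i,j)$ by $\kappa^{(i-j)/2}$ is a diagonal similarity. Afterwards, the off-diagonal entries of any row have absolute sum at most
$$6\sqrt\kappa/(1-\sqrt\kappa)<1/2.$$
By Gershgorin's theorem, every eigenvalue has modulus at least $1/2$. Hence $|\det U|\ge4^{-k}$.

**Upper bound.** There are fewer than $k$ pivots. By (8), every column of $U$ lies within $2\sigma$ of a common subspace of dimension at most $k$, spanned by the restrictions to $J$ of $a$ and the pivots' $y$-parts. So $k$ singular values of $U$ are at most $2\sigma\sqrt{2k}$, and the others are at most $6k$. Therefore
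$$|\det U|\le(12\sqrt2\,\sigma k^{3/2})^k<4^{-k}.$$

The two bounds contradict each other. The average success probability is thus at most $0.01+e^{-k}<1/2$. This completes the proof of Theorem 1. $\square$

## C Proof of Theorem 2

### C.1 Shared Bits

Every block runs a copy of $\mathrm{CUT}([-1,1]^d,\epsilon/2)$. For each proposal $c$, the coordinator rounds the entries of $g(c)$ toward zero, obtaining $u$ with $|u-g(c)|\le\epsilon/(4\sqrt d)$. This vector has $O(d\ell)$ bits and is broadcast over $O(1+d\ell/b)$ queries.

The output is $\bar w=\sum_s\lambda_sc^s$. By convexity and (3),
$$\mathcal L(\bar w)-\mathcal L^*\le\sum_s\lambda_s\langle g(c^s),c^s-w^*\rangle\le\frac\epsilon2+2\sqrt d\cdot\frac{\epsilon}{4\sqrt d}=\epsilon.$$
There are $O(d\ell)$ proposals, which proves part (i).

### C.2 Two Blocks

In Algorithm 1, $N=O(d\ell)$. Steps 1–4 use $O(N^2)$ queries, and step 5 uses $O(N^2\log N)$. A block that hears can decode the other block's message in step 5. Each block therefore knows which rule of step 6 to follow.

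If both blocks hear, both know a working point for each direction, and they can send one bit per query. They exchange the two parts of each rounded subgradient as in C.1, using $O(d^2\ell^2)$ further queries.

Otherwise, assume by symmetry that block 1 does not hear. Put $\hat y^t=\tilde y^t$ if block 2 hears, and $\hat y^t=y^t$ if it does not. Every point $(x^s,\hat y^t)$ was queried in steps 2–3, so $g_1(x^s,\hat y^t)=g_1(x^s,0)$. Writing $w^*=(x^*,y^*)$, the certificate from step 1 gives
$$\sum_{s,t}\lambda_s\lambda_t\langle g_1(x^s,\hat y^t),x^s-x^*\rangle\le\epsilon/2.$$
We also have
$$\sum_{s,t}\lambda_s\lambda_t\langle g_2(x^s,\hat y^t),\hat y^t-y^*\rangle\le\epsilon/2.$$
If block 2 hears, this is its certificate from step 3. If it does not, then $g_2(x^s,y^t)=g_2(0,y^t)$, and this is its certificate from step 1.

Adding the two inequalities and using convexity shows that the output $(\sum_s\lambda_sx^s,\sum_t\lambda_t\hat y^t)$ has error at most $\epsilon$. $\square$

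## D Proof of Theorem 3

### D.1 Proof of Lemma 2

We construct nested balls of radii $\rho\theta^{3i}$, $i=0,\dots,d$, starting with the ball centred at $w$. At step $i$, let the current ball have centre $v$ and radius $\rho'$. If $i\notin\Gamma$, keep the centre.

If $i\in\Gamma$, coordinate $i$ explores the segment from $v-\rho'e_i$ to $v+\rho'e_i$ while the others stand still. Along this segment, $G_i$ is nondecreasing and increases by at most $2$. Bisect $\lceil\log_2(2/\theta)\rceil$ times, always keeping the half with the smaller increase. This yields a segment with endpoints $v'\pm\tau e_i$, where $\tau\ge\rho'\theta/4$, across which $G_i$ increases by at most $\theta$.

Suppose $|p-v'|\le\tau\theta$. Monotonicity of the subdifferential gives
$$\langle G(v'+\tau e_i)-G(p),\,v'+\tau e_i-p\rangle\ge0.$$
Since $|G|\le1$, it follows that $G_i(p)\le G_i(v'+\tau e_i)+2\theta$. Likewise, $G_i(p)\ge G_i(v'-\tau e_i)-2\theta$.

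So $G_i$ varies by at most $5\theta$ on the ball with centre $v'$ and radius $\rho'\theta^3\le\tau\theta$. This ball lies inside the previous one, and we take it as the next ball. The last centre is the required $w'$. Each step uses only the moving coordinate's own derivative. $\square$

### D.2 Transmission through Links

Each coordinate remembers its own entries at the two points of every link and its own derivatives there. The schedule identifies the owner. To send a bit, the owner plays one of its two entries while all others play their common entries. Any coordinate whose derivative differs at the two points decodes the bit.

Suppose each coordinate has a message of $\beta$ bits. It keeps a table of $d$ entries, each containing a message or marked unknown. In each of $d$ rounds, the owner of every link sends its table through that link, and listeners update their tables. Afterwards, coordinate $i$ knows exactly the messages of $\mathrm{Anc}(i)$. With $M$ links, this takes
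$$d^2(\beta+1)M\tag{11}$$
queries.

One such exchange tells $i$ the set $\mathrm{Anc}(i)$. A second, with these sets as messages, tells it its group $\{j\in\mathrm{Anc}(i):i\in\mathrm{Anc}(j)\}$. Further exchanges let all members of a group run identical copies of CUT. Thus Algorithm 2 is element-wise in the sense of Definition 1.

### D.3 One Stage

Fix an active group $\Gamma$ of level $r$, and write $h=h_r$ and $\rho=\theta h$. Let $F_\Gamma$ denote $F$ with the inactive coordinates at their held values. Clipping a coordinate to $[-1,1]$ cannot increase $F$, so $F_\Gamma$ attains its global minimum in $[-1,1]^\Gamma$.

For a proposal $c$, let $c'$ be its stable point, $\xi$ the value of $G_\Gamma$ there, and $u$ the rounded vector. Then $|c-c'|\le\rho$ and $|u-\xi|\le\rho/\sqrt d$. Whenever $|c-w|\le2\sqrt d$,
$$F_\Gamma(c)-F_\Gamma(w)\le\rho+\langle\xi,c'-w\rangle\le4\rho+\langle u,c-w\rangle.\tag{12}$$
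Applying (3) and (12) to the first call of CUT gives
$$F_\Gamma(\bar w_\Gamma)\le\min F_\Gamma+5\rho.\tag{13}$$

From now on, $\lambda_s$, $c^s$, $u^s$ and $\xi^s$ refer to the second call. Its parameter is $\theta$, so these weights are the same for every group.

By (12) and (13), $\langle u^s,c^s-\bar w_\Gamma\rangle\ge-9\rho$ for every $s$. Put $\bar u=\sum_s\lambda_su^s$ and apply (3) at $w=\bar w_\Gamma-h\,\mathrm{sign}(\bar u)$. This gives $h\|\bar u\|_1\le10\rho$. Hence, for every $i\in\Gamma$,
$$\Bigl|\sum_s\lambda_s\xi_i^s\Bigr|\le11\theta,\qquad|w_i^s-\bar w_i|\le2h_r\quad\text{for all }s.\tag{14}$$

### D.4 Combining the Certificates

The points $\bar w$ and $w^s$ and the new links produced in an epoch depend only on the instance and on the ancestor sets at the start of that epoch. These sets can only grow, and their total size lies between $d$ and $d^2$. Some epoch therefore leaves them unchanged. Every later epoch produces the same points and links, so the last epoch also leaves them unchanged.

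Consider the last epoch. Fix a coordinate $i$, its group $\Gamma$, its stage $(r,j)$ and an index $s$.

The point $p^{r,j,s}$ differs from the stable point at which $\xi^s$ was observed only on levels below $r$. By (14) and (5), their distance is at most
$$2\sqrt d\,h_{r-1}\le h_{r-1}/\theta=(\theta h_r)\,\theta^{3d}.$$
Lemma 2 therefore gives $|G_i(p^{r,j,s})-\xi_i^s|\le5\theta$.

Every ancestor of $i$ belongs to $\Gamma$ or has level below $r$. No ancestor of $i$ thus moves on the path from $p^{r,j,s}$ to $w^s$. A change in $g_i$ along this path would create an edge from a non-ancestor to $i$ and enlarge $\mathrm{Anc}(i)$. Hence $G_i(w^s)=G_i(p^{r,j,s})$.

Together with (14), this shows that $\bar G=\sum_s\lambda_sG(w^s)$ satisfies $\|\bar G\|_\infty\le16\theta$. Also, $|w^s-\bar w|\le2\sqrt d\,\theta$ for all $s$. By convexity,
$$F(\bar w)-F(w^*)\le\langle\bar G,\bar w-w^*\rangle+4\sqrt d\,\theta\le36d\theta.$$
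Both $\bar w$ and $w^*$ lie in $[-1,1]^d$, where the penalty vanishes. Therefore
$$\mathcal L(\bar w)-\mathcal L^*\le36(1+\sqrt d)\,d\theta\le\epsilon.$$

### D.5 Number of Queries

An epoch has $d^2$ stages, and the second call of CUT lists $O(d\ell)$ points. Each epoch thus adds $O(d^4\ell)$ links, so $M=O(d^6\ell)$ throughout.

Since $\log(1/h_1)=O(d^2\ell)$, each stage has $O(d^3\ell)$ proposals, and each rounded derivative has $\beta=O(d^2\ell)$ bits. By (11), answering one proposal takes $O(d^{10}\ell^2)$ queries.

There are $d^4$ stages in total, which together take $O(d^{17}\ell^3)$ queries. Steps 1 and 3 cost less. $\square$
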